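# Learning to Incentivize Colluding Workers: Eliciting Effort via Overtime

Claude

*Autonomous unpublished manuscript*

## Abstract

When crowdsourced answers cannot be verified, workers who share a free random signal can imitate honest answers perfectly and save the cost of effort. This is widely taken to mean that honest effort cannot be their best equilibrium. We show that it can. We give a sequential output agreement mechanism that uses no ground truth and does not know the workers' cost distribution. Honest effort is an exact equilibrium, and no other equilibrium gives any worker more, even if workers share arbitrary free signals, talk between tasks and retaliate against each other. Every equilibrium in which a worker skips assigned effort gives him strictly less. The mechanism withholds a little work and secretly offers it back as overtime at cost, which only an overpaid worker wants. Over $T$ tasks its regret is $O(\log T)$ against a requester who knows the cost distribution and pays only the cost of effort. For $\epsilon$-equilibria and better-than-random effortless answers, we show that the least possible gain from collusion at regret $R$ is $\Theta(\epsilon T^2/R)$.

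## 1 Introduction

Requesters turn to the crowd for labels, grades and judgments that they cannot produce themselves, and so they usually cannot check what they buy. *Peer prediction* mechanisms pay a worker by comparing his answer with those of others. The simplest, *output agreement*, pays a bonus for a match.

Liu and Chen [2016] asked how large this bonus should be when effort has a private random cost. They gave a mechanism that learns the bonus from cost reports, with regret $O(T^{2/3}\log T)$ at an approximate equilibrium. They pointed out that workers do better at an uninformative equilibrium, and they left open how to rule out collusion when the same workers keep returning.

Returning workers have at least three ways to collude. They can *counterfeit*, answering from a shared pseudorandom sequence that has the same law as honest answers. They can *fix prices* by overstating costs. They can *retaliate* against anyone who breaks ranks. Counterfeiting alone appears fatal, since it earns the honest payment at no cost and no statistical test detects it [Gao et al., 2016].

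However, counterfeiters differ from honest workers in what they want. If a job pays exactly its cost, an honest worker has no interest in doing more of it, while a counterfeiter does. A requester who holds back some work can test for this. Our contributions are as follows.

- We show that holding back work is necessary. In any mechanism, the temptation to defect from a counterfeiting scheme is at most the cost of the effort left unexerted (Theorem 3.1).
- We design a mechanism in which honest effort is an exact equilibrium (Theorem 4.1) and is the best equilibrium for every worker (Theorem 4.2). The comparison includes asymmetric, history-dependent and mediated equilibria, even with a mediator who knows the true answers. This is our main result.
- The mechanism learns the optimal bonus with regret $O(\log T)$ for every continuous cost distribution (Theorem 4.4). When effortless answers beat random guessing, its tradeoff between regret and collusion at approximate equilibria is optimal up to constants (Corollary 4.5). In that case a variant with nonnegative payments has regret $O(\sqrt{T\log T})$ (Theorem 4.6).

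### 1.1 Related work

Dasgupta and Ghosh [2013] make honest effort the best equilibrium of a static multi-task mechanism. Liu and Chen [2017] use that mechanism to learn posted bonuses with regret $\tilde O(T^{3/4})$, without cost reports or known accuracies. Both assume that workers have no task-specific signal to coordinate on other than the intended one. Han et al. [2025] learn the signal distribution with regret $\tilde O(\sqrt T)$, for myopic workers and with some initial ground truth.

Gao, Wright and Leyton-Brown [2016] show that, with free signals, the truthful equilibrium can always be Pareto dominated. They state this for detail-free mechanisms, but the argument needs only a free copy of the intended signal, so knowing the accuracies does not help. Their truthful equilibrium has effort on every task, and this is the premise we drop. Earlier remedies use trusted answers [Gao et al., 2016; de Alfaro et al., 2016], a hierarchy of signals [Kong and Schoenebeck, 2018], or the requester's own samples of the free signals [Yu and Zhang, 2026]. We need none of these.

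Several ingredients are borrowed. Destroying a bad equilibrium with an option that is attractive only in that equilibrium is a theme of implementation theory [Maskin, 1999]. The closest instance is due to Ma, Moore and Turnbull [1988], whose principal observes output and knows the prior. Small random departures from the desired outcome come from virtual implementation [Abreu and Sen, 1991]. Reimbursing an agent according to a peer's cost is yardstick competition [Shleifer, 1985]. Eliciting costs with a random price follows Becker et al. [1964] and Liu and Chen [2016].

*Caveats:* Workers cannot make side payments, prove to each other what they told or heard from the requester, or talk while answering a task. Payments are settled at the end. Effort is binary, as in Liu and Chen [2016]. Bad equilibria still exist; we show that nobody gains from them. Some ties are unavoidable in any mechanism, because workers can multiply their signals by a shared random sign without changing any payoff. As usual, we take such ties to be broken toward honesty.

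## 2 Problem formulation

### 2.1 Mechanisms

A requester gives $T$ tasks, one per step, to the same $N\ge2$ workers. The correct answers $y_t\in\{\pm1\}$ are independent and uniform, and she never observes them. Each step runs as follows.

1. Each worker sends the requester a private message.
2. Each worker learns his cost for the task and sends a second private message.
3. The requester sends each worker a private *notice*.
4. Each worker $i$ chooses his effort, observes his signal, and submits an answer $L_{it}\in\{\pm1\}$, possibly with a further message.

After step $T$ she makes bounded payments, determined by what she received and by her own coins. She commits to these rules in advance.

### 2.2 Agent models

A worker's signal is correct with probability $P_H$ if he exerts effort and $P_L$ if he does not, where $1/2\le P_L<P_H\le1$. Put $h=2P_H-1$ and $\ell=2P_L-1$. Let
$$s^1_{it}=y_t\xi_{it},\qquad s^0_{it}=s^1_{it}\zeta_{it},$$
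where the $\xi_{it}$ and $\zeta_{it}$ are independent signs with means $h$ and $\ell/h$. With effort $e_{it}=0$ the worker sees $s^0_{it}$. With $e_{it}=1$ he sees both signals; seeing $s^0_{it}$ as well adds nothing, since he could generate it himself.

Effort costs $c_{it}$. Costs are independent draws from a continuous distribution $F$ on $[0,1]$ with mean $\mu$. Workers may know $F$. Worker $i$'s utility $U_i$ is his expected total payment minus $E\sum_t c_{it}e_{it}$, with no discounting.

Workers collude through a *device*, a mediator that exchanges private messages with them. It may do so at any time except between the notices and the answers of a step. It may know all correct answers, signals and costs in advance. It does not know the requester's coins, and it learns about a worker's play only from his messages. A device is *blind* if it has no knowledge of its own about answers, signals or costs. Shared randomness and cheap talk are blind devices.

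**Definition 2.1.** Given a device, a profile $\sigma$ of history-dependent strategies is an *$\epsilon$-BNE* if no worker can raise his utility by more than $\epsilon T$ by changing his entire strategy. A *BNE* is a $0$-BNE.

### 2.3 Requester model

The requester takes the majority answer, breaking ties with a coin, and gains $\lambda\in(0,1]$ when it is correct. Her utility is her total gain minus her payments.

Let $v_k$ be her expected gain when $k$ workers exert effort and all answer truthfully. Let $V(q)=E[v_{\mathrm{Bin}(N,q)}]$. If workers exert effort exactly when their cost is at most $\theta$, the surplus per task is
$$S(\theta)=V(F(\theta))-N\,E[c\,1\{c\le\theta\}].$$
With $S^*=\max_\theta S(\theta)$, we define the regret
$$R(T)=TS^*-E[\text{requester's utility}].$$
The benchmark $S^*$ is at least the utility of the best bonus in Liu and Chen [2016]. There too effort follows a threshold, but workers also keep a rent.

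## 3 Collusion with known cost distribution

In this section the mechanism is arbitrary and may depend on $F$. For a profile $\sigma$, let
$$C_i=E\sum_t c_{it}e_{it},\qquad I_i=\mu T-C_i.$$
These are the costs of the effort that worker $i$ does and does not exert.

**Theorem 3.1.** *Let $\sigma$ be a BNE, with no device, of any mechanism. For every $\delta\in[0,1]$ there is a blind device and a $(\delta\max_i I_i/T)$-BNE that gives each worker $i$ utility $U_i(\sigma)+\delta C_i$.*

The device counterfeits each task with probability $\delta$. If everybody always exerts effort, then $I_i=0$ and full counterfeiting is an exact equilibrium that all workers prefer. This is the obstruction of Gao et al. [2016]. Escaping it requires idle workers, and idleness causes regret.

**Corollary 3.2.** *Let $N$ be odd and $P_H<1$. There is a $\gamma>0$ such that the following holds for every $F$ supported on $[0,\gamma]$. Suppose a mechanism has a BNE, with no device, with nonnegative worker utilities and regret at most $R$, where $0<R\le\mu T/2$. Then for every $\epsilon\le R/T$, some $\epsilon$-BNE with a blind device gives every worker at least $\mu\epsilon T^2/(2R)$ more.*

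## 4 Learning the optimal bonus strategy under collusion

From now on the requester knows $P_L$ and $P_H$ but not $F$.

### 4.1 The mechanism (`OT_Crowd`)

Fix $\eta\in(0,1/4]$ and choose constants
$$K=\frac{3}{(h-\ell)\,(\ell+(h-\ell)\eta)},\qquad 0<\phi\le\frac{\eta^2}{4K}.$$
Workers sit in a cycle. Throughout, $j=i+1 \pmod N$ denotes the neighbor of worker $i$. The mechanism uses a threshold $\theta_t\in[0,1]$, which for now may be any function of earlier cost reports.

---

**Mechanism 1** (`OT_Crowd`). At each step $t$:

1. Each worker $i$ submits an *overtime request* $x_{it}\in[0,1]$ and a *flag* $z_{it}\in[0,1]$ on worker $i-1$.
2. Each worker learns his cost and reports $\tilde c_{it}\in[0,1]$.
3. The requester secretly sets $p_t=\theta_t$ with probability $1-\eta$. Otherwise she draws $p_t$ uniformly from $[0,1]$.
4. She runs an independent secret *lottery* for each worker, with three outcomes.
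   - *Regular*, with probability $1-2\eta$. His price is $p_{it}=p_t$.
   - *Premium*, with probability $\eta$. His price is $p_{it}=1$.
   - *Spare*, with probability $\eta$. She draws $u$ uniformly from $[0,1]$. If $u\ge x_{it}$, he is *idle* and $p_{it}=0$. If $u<x_{it}$, he is on *overtime*, and $p_{it}$ is $p_t$ with probability $1-2\eta$ and $1$ otherwise.
5. His notice is "work" if he is not idle and $\tilde c_{it}\le p_{it}$, and "rest" otherwise. A worker on overtime is also told $u$. Nothing else is disclosed.
6. All workers answer. The requester computes
$$a_{jt}=\ell+(h-\ell)\big(\eta+(1-2\eta)1\{\tilde c_{jt}\le p_t\}\big),$$
$$Z_{it}=\frac{L_{it}L_{jt}/a_{jt}-\ell}{h-\ell},\qquad W_{it}=p_{it}Z_{it}-(p_{it}-\tilde c_{jt})^+ .$$
Let $m_{it}=2$ for a premium draw and $m_{it}=1$ otherwise. She credits worker $i$ with
$$\pi_{it}=(1-z_{jt})(\eta+m_{it}W_{it})-\eta(1-z_{it})\,x_{i-1,t}-\phi\,(x_{it}^2+z_{it}^2).$$

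After step $T$, worker $i$ is paid $\sum_t\pi_{it}$.

---

**Remarks:**

1. $Z_{it}$ is the output agreement score, scaled so that against an honest neighbor a truthful answer has mean $1$ with effort and $0$ without. We have $|W_{it}|\le K$ and $K\ge3$.
2. The fee $(p_{it}-\tilde c_{jt})^+$ estimates worker $i$'s rent from his neighbor's report. Under honest play the wage $W_{it}$ therefore equals the cost of effort in expectation, at any price. Nobody gains by manipulating later thresholds.
3. Premium tasks pay double, so an honest worker earns a small markup on his cost.
4. Overtime pays at cost. An overpaid worker requests it. His neighbor anticipates the request and flags him to avoid a fine, and the flag removes the overpayment. No worker sees another's request or flag, so neither can be punished.

### 4.2 Equilibrium analysis for (`OT_Crowd`)

A worker is *honest* if he sets $x_{it}=z_{it}=0$, reports his true cost, exerts effort exactly when told to work, answers $s^{e_{it}}_{it}$, and ignores any device. This requires no knowledge of $F$.

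**Theorem 4.1.** *For every $F$, with no device or with any blind device, honesty is a BNE of (`OT_Crowd`). Each worker's utility is $U^*=\eta(1+\mu)T$. Against honest peers, a worker earns strictly less if with positive probability he makes a request, raises a flag, misreports his cost, disobeys a notice, or contradicts his best signal when that signal is informative.*

For an arbitrary profile $\sigma$, let $e^+_{it}$ be the effort that worker $i$ would choose at step $t$ on receiving the notice "work" outside overtime. Define
$$\Lambda_i(\sigma)=E\sum_t c_{it}(1-e^+_{it}).$$
This is the cost of the effort he would refuse. It is at least the cost he saves by shirking on regular and premium assignments. It equals $\mu T$ if he never exerts effort, since a premium draw is always possible.

**Theorem 4.2.** *For every $F$, every device, every $\epsilon$-BNE $\sigma$ of (`OT_Crowd`) and every worker $i$,*
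$$U_i(\sigma)\le U^*-\eta\,\Lambda_i(\sigma)+\frac{2K}{\eta}\big(\epsilon+2\sqrt{\epsilon\phi}\big)\,T .$$

With $\epsilon=0$ we get three conclusions.

- Honesty is the best equilibrium for all workers simultaneously.
- A worker who exerts no effort in an equilibrium gets at least $\eta\mu T$ less than under honesty.
- In every equilibrium, a worker's expected payment exceeds the cost of the effort he really exerts by at most $2\eta T$.

The proofs never use that earlier play was optimal. Both theorems therefore also hold for the last $T-t_0$ tasks after arbitrary play on the first $t_0$. Workers who meet again between tasks still find no better equilibrium.

**Unknown $P_L$ and $P_H$.** These incentive guarantees need only a bound on the accuracies.

**Lemma 4.3.** *Let $N\ge3$, and suppose the requester knows only a number $B\ge 1/(h(h-\ell))$. The wage $W_{it}$ can be redefined so that Theorem 4.1, apart from its last sentence, and Theorem 4.2 hold with $K=2+2B/\eta^2$.*

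### 4.3 Performance of (`OT_Crowd`)

We now specify the thresholds. Set $\theta_1=0$. For $t\ge2$, let $\hat F_t$ be the empirical distribution function of the $N(t-1)$ earlier reports. Put $\psi=V'/N$ and
$$\hat q_t=\max\{q\in[0,1]: q\le \hat F_t(\psi(q))\},\qquad \theta_t=\psi(\hat q_t).$$
Thus the threshold equals the estimated marginal value of effort.

**Theorem 4.4.** *For every $F$, the honest equilibrium has*
$$R(T)\le 5N\eta T+N(1+\ln T).$$

For $T\ge4$, the choice $\eta=1/T$ gives regret $O(N\log T)$, and honesty remains exactly the best equilibrium. A larger $\eta$ buys robustness to approximate equilibria.

**Corollary 4.5.** *Let $P_L>1/2$, $\epsilon>0$ and $2N(1+\ln T)\le R\le T$. Take $\eta=R/(10NT)$ and an admissible $\phi\le\epsilon$. Then the honest equilibrium has regret at most $R$. No $\epsilon$-BNE gives any worker more than $U^*+60NK\epsilon T^2/R$, where $K\le 3/(\ell(h-\ell))$.*

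This follows by substitution in Theorems 4.2 and 4.4. By Corollary 3.2, the order $\epsilon T^2/R$ cannot be improved in the range covered there, even if $F$ is known.

### 4.4 (`OT_Crowd+`) for nonnegative payments

Payments in (`OT_Crowd`) can be negative. Three changes prevent this. Call a step *ordinary for $i$* if both $i$ and $j$ draw regular. Let $Q_{it}$ be the sum of $W_{it'}$ over the steps $t'\le t$ that are ordinary for $i$. Put $w=K(1+2\eta T+\sqrt{2T\ln T})$.

---

**Mechanism 2** (`OT_Crowd+`). Run (`OT_Crowd`) with these changes.

1. Each worker's flags must be nondecreasing over time.
2. Once some $Q_{it}<K-w$, set $p_{t'}=0$ for all $t'>t$.
3. Pay each worker an extra $w+2\eta T$, plus $2K$ for each step that is not ordinary for him.

---

**Theorem 4.6.** *In (`OT_Crowd+`), total payments are nonnegative under all play. Honesty is a BNE, and Theorem 4.2 holds with $U^*$ equal to the new honest utility. For $T\ge2$, the honest equilibrium has*
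$$R(T)=O\big(NK(\eta T+\sqrt{T\log T})\big).$$

When $P_L>1/2$, the constant $K$ is bounded, and $\eta$ of order $\sqrt{(\log T)/T}$ gives regret $O(\sqrt{T\log T})$.

## 5 Conclusion

A requester cannot tell real answers from counterfeit ones, but she can find out whether her workers want more work at the current pay. This suffices to make honest effort the best equilibrium for every returning worker while she learns the optimal bonus. The price is a small amount of idle time, and we have determined how much is needed when $P_L>1/2$. We do not know whether the same guarantee is possible when payments are revealed after each task, or when workers can talk while answering.

# Appendices

## A Proof for Theorem 3.1

The device independently marks each step with probability $\delta$. At a marked step it draws an independent copy of the correct answer and of all signals. Just before the notices, it sends each worker his pair of fake signals. It ignores incoming messages.

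Let $\sigma'$ follow $\sigma$, except at marked steps. There a worker exerts no effort, and he feeds $\sigma_i$ the fake signals corresponding to the effort that $\sigma_i$ prescribes. The signals fed to $\sigma$ have their original law and are independent of the marks. Hence payments keep their law, and
$$U_i(\sigma')=U_i(\sigma)+\delta C_i.$$

Let $\tau'$ be a deviation of worker $i$ from $\sigma'$. We emulate it by a deviation $\tau$ from $\sigma$ in the game with no device. The worker draws the marks himself. At a marked step he exerts effort and gives his two real signals to $\tau'$ as the device's message. He gives $\tau'$ independent draws in place of its real signals.

This is feasible because $\tau'$ sends the requester nothing between the device's message and the effort decision. Payments have the same law in the two games, because at a marked step neither the requester nor any other worker uses the real signals or the real answer. The extra effort costs at most $\delta\mu T$ in expectation. Therefore
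$$U_i(\tau',\sigma'_{-i})\le U_i(\tau,\sigma_{-i})+\delta\mu T\le U_i(\sigma)+\delta\mu T=U_i(\sigma')+\delta I_i.\qquad\blacksquare$$

## B Proof for Corollary 3.2

Since $N$ is odd, the majority of $N$ high-effort signals is always the strictly more likely answer. So $v_N$ is the largest expected gain attainable from all the signals.

Let $v^-$ be the largest expected gain attainable from $N-1$ high-effort signals and one low-effort signal. The $N-1$ signals tie with positive probability, because $P_H<1$. On that event the majority is the missing high-effort signal, which cannot be recovered with certainty. Hence $v^-<v_N$. Set $\gamma=(v_N-v^-)/(2N)$.

Efforts are chosen before signals are seen. Conditional on costs and efforts, the surplus of a step therefore falls short of $v_N-\sum_ic_{it}$ by at least
$$2N\gamma\,1\{\text{some } e_{it}=0\}-\sum_i c_{it}(1-e_{it})\ \ge\ \sum_i c_{it}(1-e_{it}).$$
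We have $S^*\ge v_N-N\mu$. The requester's utility is at most the total surplus, since worker utilities are nonnegative. Thus $\sum_iI_i\le R$. In particular $I_i\le R$ and $C_i\ge\mu T/2$. Apply Theorem 3.1 with $\delta=\epsilon T/R$. $\blacksquare$

## C Proof for Theorem 4.1

Let everybody but $i$ be honest. Fix a step and drop the index $t$, except in $p_t$. Let $\mathcal H$ consist of the past, the coins of $i$ and of the device, the current costs, $p_t$, and $i$'s lottery. The effort $e_i$ is determined by $\mathcal H$. The current correct answer, the current signals and $j$'s lottery are independent of $\mathcal H$.

Given $\mathcal H$, worker $j$ exerts effort with probability $\eta+(1-2\eta)1\{c_j\le p_t\}$. So, given also $y$ and $i$'s signals, $L_j$ has mean $a_jy$. It follows that
$$E[L_iL_j/a_j\mid\mathcal H]=E[L_iy\mid\mathcal H]\le\ell+(h-\ell)e_i .$$
That is, $E[Z_i\mid\mathcal H]\le e_i$, with equality for a truthful answer. Hence
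$$E[W_i-c_ie_i\mid\mathcal H]\le(p_i-c_i)e_i-(p_i-c_j)^+\le(p_i-c_i)^+-(p_i-c_j)^+ .\tag{1}$$
On a premium draw, the second copy of the wage satisfies
$$E[W_i\mid\mathcal H]\le e_i-(1-c_j)\le c_j.\tag{2}$$

The request $x_i$ is made before costs are learned, so $p_i$ and the lottery are independent of the current costs. The right side of (1) thus has mean zero. Worker $i$'s expected utility at this step is at most
$$\eta+\eta\mu-\phi\,E[x_i^2+z_i^2].$$
Honesty attains $\eta+\eta\mu$. This holds whatever happened earlier, and summing over $t$ proves the first two claims.

Equality requires three things almost surely: $x_i=z_i=0$; $e_i=1\{c_i\le p_i\}$; and a truthful answer whenever $p_i>0$ and the signal is informative. The worker learns about the draw of $p_t$ only through his notice, and $p_t$ has a uniform component. Also $0<c_i<1$ almost surely.

A report $\tilde c_i\ne c_i$ puts prices on both sides of $c_i$ under the same notice, so the second requirement fails with positive probability. With a true report, each notice arises with positive probability from a regular draw with a positive price. The worker must then obey each notice and answer truthfully. $\blacksquare$

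## D Proof for Theorem 4.2

Regard the strategies and the device as deterministic functions of independent coins. Fix worker $i$. For a sequence $A_t$, write $\langle A\rangle=\frac1T\sum_tE[A_t]$. At step $t$ abbreviate $x=x_{it}$, $z=z_{jt}$ and $c=c_{it}$.

Let $(e^+,L^+)$ and $(e^-,L^-)$ be the effort and answer that $\sigma_i$ would produce after the notices "work" and "rest" outside overtime. Let $n(p)$ be $+$ if $\tilde c_{it}\le p$ and $-$ otherwise. Write $W(p,L)$ for $W_{it}$ evaluated at price $p$ and answer $L$. Define
$$X(p)=(1-z)\,W(p,L^{n(p)})-c\,e^{n(p)},\qquad Y=(1-2\eta)X(p_t)+2\eta X(1).$$
Nobody communicates between notices and answers. So none of these quantities, nor $x$ and $z$, depends on $i$'s lottery at step $t$. Also $Y\le K(1-z)$.

*Step 1: the equilibrium utility.* Drop the last two terms of $\pi_{it}$, which are nonpositive. Apart from $\eta(1-z)$, worker $i$'s utility at step $t$ is then:

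- $X(p_t)$ on a regular draw;
- $2X(1)+ce^+$ on a premium draw;
- at most $0$ when idle;
- at most $K(1-z)$ on overtime, which has probability $\eta x$.

Averaging over the lottery gives
$$\frac{U_i(\sigma)}T\le\eta-\eta\langle z\rangle+\eta\langle ce^+\rangle+\langle Y\rangle+\eta K\langle x(1-z)\rangle.\tag{3}$$

*Step 2: worker $i$ could ask for more overtime.* Fix $\rho\in(0,1]$. Let $i$ run $\sigma_i$ internally, but submit $x'=x+\rho(1-x)$ at every step. His notice changes only on a spare draw with $x\le u<x'$. He recognizes this event because he is told $u$.

On this event $\sigma_i$ would have been idle and played $(e^-,L^-)$. The deviator receives a notice $n\in\{+,-\}$ and does the following.

- He exerts effort $\max(e^n,e^-)$. This gives him the signals needed to compute both $L^n$ and $L^-$.
- He submits $L^n$.
- He continues $\sigma_i$, including its messages to the device, as though he had been told "rest" and had played $(e^-,L^-)$.

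Worker $i$'s requests and answers affect neither the thresholds nor anybody else's notices. By induction on time, for every realization of the coins, the device, the other workers and the internal copy of $\sigma_i$ behave exactly as under $\sigma$.

The event has conditional probability $\eta\rho(1-x)$. On it, the deviator's cost rises by at most $ce^n$, so he gains at least $X(p_{it})$. The average of $X(p_{it})$ over the overtime price is $Y$. Finally, $x'^2-x^2\le2\rho x+\rho^2$. Since $\sigma$ is an $\epsilon$-BNE,
$$\eta\rho\,\langle(1-x)Y\rangle-\phi\,(2\rho\langle x\rangle+\rho^2)\le\epsilon .$$
Put $\kappa=2\phi/\eta$ and $\Delta=(\epsilon/\rho+\phi\rho)/\eta$. Then
$$\langle(1-x)Y\rangle\le\Delta+\kappa\langle x\rangle.\tag{4}$$

*Step 3: worker $j$ could raise his flag.* Let $j$ follow $\sigma_j$ but submit $z'=z+\rho(1-z)$ at every step. No notice changes, so nobody's play changes. His fine falls by $\eta\rho(1-z)x$, and his quadratic charge rises by at most $\phi(2\rho z+\rho^2)$. As in Step 2,
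$$\langle x(1-z)\rangle\le D,\qquad\text{where } D=\Delta+\kappa\langle z\rangle.\tag{5}$$

*Step 4: combining the bounds.* Since $x\le z+x(1-z)$, inequalities (4) and (5) give $\langle(1-x)Y\rangle\le(1+\kappa)D$. Since $Y\le K(1-z)$, inequality (5) gives $\langle xY\rangle\le KD$. Using $K\ge3$, $\eta\le1/4$ and $2K\kappa\le\eta$, we obtain
$$\langle Y\rangle+\eta K\langle x(1-z)\rangle\le(1+\kappa+K+\eta K)\,D\le2KD\le2K\Delta+\eta\langle z\rangle .$$
Substitute this in (3). The terms in $\langle z\rangle$ cancel, and $\langle ce^+\rangle=\mu-\Lambda_i(\sigma)/T$. Therefore
$$U_i(\sigma)\le U^*-\eta\Lambda_i(\sigma)+2K\Delta T .$$
If $\epsilon>0$, take $\rho=\min\{1,\sqrt{\epsilon/\phi}\}$, which gives $\Delta\le(\epsilon+2\sqrt{\epsilon\phi})/\eta$. If $\epsilon=0$, let $\rho\to0$. $\blacksquare$

## E Proof for Lemma 4.3

Drop the index $t$ and let $k=i+2\pmod N$. Let $J_j$ and $J_k$ indicate premium draws for $j$ and $k$. Define
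$$Z_i'=1+B\Big(\frac{J_jL_iL_j}{\eta}-\frac{J_jJ_kL_jL_k}{\eta^2}\Big),\qquad W_i=1\{\tilde c_i\le p_i\}\,p_iZ_i'-(p_i-\tilde c_j)^+ .$$
Honest workers always exert effort on premium draws. So, against honest peers,
$$E[Z_i'\mid\mathcal H]=1+Bh\,\big(E[L_iy\mid\mathcal H]-h\big)\le e_i ,$$
with equality when $i$ exerts effort and answers truthfully. Thus (1) and (2) hold, with equality under honesty. Appendix C then gives the equilibrium and its utility.

Appendix D uses only two facts about the wage: $|W|\le K$ with $K\ge3$, and the function $W(p,L)$ does not depend on $i$'s lottery. Both hold here. $\blacksquare$

## F Proof for Theorem 4.4

*Properties of $V$.* The $v_k$ are nondecreasing and lie in $[0,1]$. Differentiating the Bernstein polynomial $V$ gives $0\le V'\le N$ and $|V''|\le N^2$.

Also $V(q)=\lambda M(P_L+q(P_H-P_L))$, where $M(p)$ is the accuracy of a majority of $N$ independent votes of accuracy $p$. The derivative $M'(p)$ is a positive multiple of $(p(1-p))^{\lceil N/2\rceil-1}$, which is nonincreasing on $[1/2,1]$. So $V$ is concave, and $\psi:[0,1]\to[0,1]$ is continuous and nonincreasing.

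*The estimate.* Fix $t\ge2$ and drop the index. The map $q\mapsto\hat F(\psi(q))$ is nonincreasing and left-continuous. So the maximum defining $\hat q$ is attained, and $\hat q\le\hat F(\theta)$. If $\hat q<1$, letting $q\downarrow\hat q$ shows that $\hat q\ge\hat F(\theta^-)$; if $\hat q=1$ this is trivial. Put $q=F(\theta)$. Since $F$ is continuous,
$$|q-\hat q|\le\|\hat F-F\|_\infty.$$

*The loss is quadratic in the error.* Take any $\theta'$ and put $q'=F(\theta')$. By concavity, $V(q')\le V(\hat q)+N\theta(q'-\hat q)$. Moreover,
$$\theta q'-E[c1\{c\le\theta'\}]\le E(\theta-c)^+=\theta q-E[c1\{c\le\theta\}].$$
Combining these with $N\theta=V'(\hat q)$ and Taylor's theorem,
$$S(\theta')\le V(\hat q)+V'(\hat q)(q-\hat q)-NE[c1\{c\le\theta\}]\le S(\theta)+\tfrac{N^2}{2}(q-\hat q)^2 .$$
For $n$ independent samples, $P(\|\hat F-F\|_\infty>d)\le2e^{-2nd^2}$ [Massart, 1990]. Integrating gives $E\|\hat F-F\|_\infty^2\le1/n$. Hence
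$$S^*-E\,S(\theta_t)\le \frac{N}{2(t-1)}.$$
At the first step $S^*-S(0)\le1$. These losses sum to at most $N(1+\ln T)$.

*Other losses.* An honest worker's effort differs from $1\{c_{it}\le\theta_t\}$ with probability at most $3\eta$. Changing one worker's effort changes the surplus by at most $1$, so this costs at most $3N\eta T$. The workers keep $NU^*\le2N\eta T$, and the requester keeps the rest of the surplus. $\blacksquare$

## G Proof for Theorem 4.6

*Payments.* Each increment of $Q_{it}$ is at least $-K$, and the increments vanish once $p_t=0$. So $Q_{it}\ge-w$ always. The weights $1-z_{jt}$ are nonincreasing and lie in $[0,1]$. Summation by parts then gives
$$\sum_t(1-z_{jt})(Q_{it}-Q_{i,t-1})\ge-w .$$
At a step that is not ordinary, $(1-z_{jt})m_{it}W_{it}\ge-2K$. At every step, the remaining terms of $\pi_{it}$ total at least $-\eta-2\phi\ge-2\eta$. The extra payment covers all three amounts.

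*Incentives.* The extra payment does not depend on anyone's play. Appendix C allows the law of $p_t$ to depend on the past, so honesty is a BNE.

In Appendix D, the deviation of Step 2 changes answers only on $i$'s spare draws. Those steps are ordinary for neither $i$ nor $i-1$, so every $Q$ and every $p_t$ is unchanged. The deviation of Step 3 affects no $Q$, and it keeps flags nondecreasing. The proof therefore applies as written.

*Regret.* Under honesty, given the past, $W_{it}1\{i\text{ draws regular}\}$ has mean $(1-2\eta)E[c1\{c\le p_t\}]\ge0$. Worker $j$ fails to draw regular with probability $2\eta$. So the increments of $Q_{it}$ have conditional mean at least $-2\eta K$, and they lie in $[-K,K]$. The maximal Azuma–Hoeffding inequality gives
$$P\big(\min_tQ_{it}<K-w\big)\le\exp\Big(-\frac{2K^2T\ln T}{2K^2T}\Big)=\frac1T .$$
Prices are thus shut off with probability at most $N/T$. Since $S^*-S(0)\le1$, this adds at most $N$ to the regret.

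A step fails to be ordinary for $i$ with probability at most $4\eta$. So the extra payments add at most $N(w+2\eta T+8K\eta T)$ in expectation. Adding these amounts to the bound of Theorem 4.4 completes the proof. $\blacksquare$
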